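\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\as}{\hspace{1cm}\text{a.s.}}

\begin{document}

\title[Risk minimization without iterated logarithm]
{Risk minimization without iterated logarithm and superquantile estimation}
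\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the pathwise size of the excess risk, which is the bias term in the recursive estimation of superquantiles and other optimal values. For every class of bounded losses, we prove that the classical high probability bound for empirical risk minimization holds for all sample sizes simultaneously, with no iterated logarithm. Over any bounded Donsker class, the excess risk is almost surely $o(n^{-1/2})$. Under an entropy condition, its expectation $r_n$ satisfies the sharp integral test $\sum r_n/\sqrt n<\infty$. For convex Lipschitz losses, we also remove the iterated logarithm for a restarted Robbins-Monro algorithm in finite dimension, and for a symmetrized stochastic gradient algorithm in Hilbert space. As an application, we obtain a constant memory superquantile estimator that satisfies the quadratic strong law, the law of the iterated logarithm and the central limit theorem without any density assumption.
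\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{S-I}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Many quantities that one wishes to estimate from a data stream are optimal values. Let $(X_n)$ be independent copies of a random variable $X$, and let $\ell(\theta,x)$ be a loss indexed by a set $\Theta$. The risk, the optimal value and the excess risk are
$$
L(\theta)=\dE[\ell(\theta,X)], \qquad \vartheta=\inf_{\Theta}L, \qquad \cE(\theta)=L(\theta)-\vartheta.
$$
For example, the superquantile $\vartheta_\alpha$ of order $\alpha\in\,]0,1[$ of a real random variable is the optimal value associated with the loss \cite{RU}
\begin{equation}
\label{RULOSS}
\ell_\alpha(\theta,x)=\theta+\frac{(x-\theta)_+}{1-\alpha}.
\end{equation}
Bercu, Costa and Gadat \cite{BCG} estimate it by averaging $\ell_\alpha(\theta_n,X_{n+1})$, where $\theta_n$ estimates the quantile. The error is the sum of a martingale term and of an average of the excess risks $\cE(\theta_k)$, and their assumptions on the density serve to make this average almost surely negligible. The same decomposition holds for any loss. It raises a basic question: how large can the excess risk be along a trajectory, when nothing is assumed on the distribution?

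\vspace{1ex}
\noindent
At a fixed sample size, the worst case is of order $n^{-1/2}$. Along a trajectory, empirical risks obey the law of the iterated logarithm, and one expects the order $(\log\log n/n)^{1/2}$. Our goal is to show that this loss never occurs. Consider for instance classification over a class of Vapnik-Chervonenkis (VC) dimension $V\geq1$, and let $\wh\theta_n$ be any empirical risk minimizer. We shall prove that for every distribution and all $x\geq1$,
\begin{equation}
\label{INTRO1}
\dP\Bigl(\forall n\geq1,\quad \cE(\wh\theta_n)\leq C\sqrt{\frac{V+x}{n}}\Bigr)\geq1-e^{-x},
\end{equation}
where $C$ is a universal constant, and moreover that
\begin{equation}
\label{INTRO2}
\lim_{n\to\infty}\sqrt n\,\cE(\wh\theta_n)=0\quad\text{a.s.}
\hspace{1cm}\text{and}\hspace{1cm}
\sum_{n=1}^\infty\frac{\dE[\cE(\wh\theta_n)]}{\sqrt n}\leq C\sqrt V.
\end{equation}
By \eqref{INTRO1}, the optimal bound for one sample size is valid for all of them at once. By \eqref{INTRO2}, a given distribution can be close to the worst case only over a bounded total length of time, measured on the logarithmic scale. We need no margin condition, no smoothness and no uniqueness of the minimizer.

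\vspace{1ex}
\noindent
Section \ref{S-O} reviews earlier work and Section \ref{S-MR} contains our results. The level set argument behind the pathwise bounds is introduced in Section \ref{S-A}. The proofs are given in Sections \ref{S-ERM}, \ref{S-CVX} and \ref{S-VAL}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Overview of existing literature}
\label{S-O}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The recursive estimation of superquantiles goes back to Bardou, Frikha and Pag\`es \cite{BFP}. With the optimal step, and for a general loss, the convexified recursion of \cite{BCG} reads
\begin{equation}
\label{VALUE}
\wt\vartheta_{n+1}=\wt\vartheta_n+\frac1{n+1}\Bigl(\ell(\theta_n,X_{n+1})-\wt\vartheta_n\Bigr),\qquad n\geq0.
\end{equation}
When $\ell=\ell_\alpha$ and $(\theta_n)$ is a Robbins-Monro algorithm with step of order $n^{-a}$, $1/2<a<1$, it is shown in \cite{BCG} that $(\wt\vartheta_n)$ satisfies the quadratic strong law (QSL), the law of the iterated logarithm (LIL) and the central limit theorem. These results require a moment of order $>2$ and a differentiable density that is positive at the quantile. Non-asymptotic counterparts can be found in \cite{CG}.

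\vspace{1ex}
\noindent
For a general loss, denote
$$
L_n(\theta)=\frac1n\sum_{k=1}^n\ell(\theta,X_k),\qquad G_n=\sqrt n\,(L-L_n),\qquad
W_n=\dE\Bigl[\sup_{u,v\in\Theta}\bigl(G_n(u)-G_n(v)\bigr)\Bigr].
$$
Up to a constant, $W_n/\sqrt n$ is at most the Rademacher complexity of the class, and $W_n\leq C\sqrt V$ for a VC class. If the loss is bounded by one and $\wh\theta_n$ minimizes $L_n$, the basic inequality of learning theory \cite{BBL} states that for each fixed $n$ and all $x\geq1$,
\begin{equation}
\label{CLASSIC}
\dP\Bigl(\sqrt n\,\cE(\wh\theta_n)\leq C(W_n+\sqrt x)\Bigr)\geq1-e^{-x}.
\end{equation}
The usual way to make such an inequality uniform in $n$ is a union bound over geometric blocks, which replaces $x$ by $x+\log\log n$. We refer to \cite{HRMS} for this method and to \cite{ALBJ} for its use in stochastic approximation. For $G_n$ itself, the extra term is unavoidable. It therefore appears in the almost sure rates that are deduced from uniform convergence \cite{BFW,NWG}. For stochastic gradient algorithms and convex losses, almost sure rates arbitrarily close to $n^{-1/2}$ were obtained in \cite{SGD}.

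\vspace{1ex}
\noindent
It is also known that \eqref{CLASSIC} is not asymptotically sharp for a fixed distribution. Over Donsker classes, $\sqrt n\,\cE(\wh\theta_n)$ goes to zero in probability, see Koltchinskii \cite{Kol} and Luedtke and Chambaz \cite{LC}. Hanneke and Xu \cite{HX} obtained the rate $o(n^{-1/2})$ in expectation for VC classes. Hinder and Jiang \cite{HJ} recently constructed an algorithm with the same expected rate for convex Lipschitz losses in finite dimension. The last two papers also show, by lower bounds along sparse subsequences, that no prescribed faster rate is valid for all distributions. Since the convergence can be arbitrarily slow, it cannot be turned into an almost sure statement by the Borel-Cantelli lemma.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
\label{S-MR}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

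Throughout the paper, $C$ and $c$ are positive universal constants that may change from line to line. The losses are integrable. To ensure measurability, $\Theta$ is either countable, or a separable metric space on which $\ell(\cdot,x)$ is continuous. We write $\cF_n=\sigma(X_1,\ldots,X_n)$ and
$$
\rho^2(u,v)=\Var\bigl(\ell(u,X)-\ell(v,X)\bigr),\qquad
w_n(h)=\dE\Bigl[\sup_{\rho(u,v)\leq h}\bigl(G_n(u)-G_n(v)\bigr)\Bigr].
$$
A set is $h$-separated if its points are at mutual distances greater than $h$. Let $H(\veps)$ be the supremum, over all probability measures $Q$, of the logarithm of the largest size of an $\veps$-separated subset of $\Theta$ for the distance $\|\ell(u,\cdot)-\ell(v,\cdot)\|_{L^2(Q)}$. Set
$$
J(h)=\int_0^h\sqrt{1+H(\veps)}\,d\veps,\qquad J_*=\int_0^1\frac{J(h)}{h}\,dh.
$$
Each theorem uses some of the following assumptions.
\begin{itemize}
\item[$(\cA_1)$] For all $u,v\in\Theta$ and all $x$, $|\ell(u,x)-\ell(v,x)|\leq1$.
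\item[$(\cA_2)$] The space $(\Theta,\rho)$ is totally bounded and $\lim_{h\to0}\limsup_{n\to\infty}w_n(h)=0$.
\item[$(\cA_3)$] The integral $J_*$ is finite.
\item[$(\cA_4)$] The set $\Theta$ is closed and convex, with diameter at most one, in a separable Hilbert space on which $\ell(\cdot,x)$ is convex and $1$-Lipschitz.
\end{itemize}
Under $(\cA_1)$, assumption $(\cA_2)$ says that the class is Donsker \cite{VW96}. For a VC class, $J_*\leq C\sqrt V$. For $1$-Lipschitz losses on a subset of $\dR^d$ of diameter one, $J_*\leq C\sqrt d$. Finally, $(\cA_4)$ implies $(\cA_1)$.

\vspace{1ex}
\noindent
In order to cover all exact and approximate empirical minimizers at once, we introduce the empirical excess risk $\cE_n=L_n-\inf L_n$ and
\begin{equation}
\label{DEFDELTA}
\Delta_n=\sup_{\theta\in\Theta}\bigl(\cE(\theta)-2\cE_n(\theta)\bigr).
\end{equation}
Under $(\cA_1)$, we have $0\leq\Delta_n\leq1$. Any minimizer $\wh\theta_n$ of $L_n$ satisfies $\cE(\wh\theta_n)\leq\Delta_n$. Our first result is that \eqref{CLASSIC} is uniform in time for every bounded class.

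\begin{thm}
\label{T-UNIF}
Assume $(\cA_1)$. Then, for all $x\geq1$,
\begin{equation}
\label{UNIF}
\dP\Bigl(\forall n\geq1,\quad\sqrt n\,\Delta_n\leq C(W_n+\sqrt x)\Bigr)\geq1-e^{-x}.
\end{equation}
\end{thm}

\begin{rem}
The bound holds at any random sample size, however it depends on the data. By integration, it yields
$$
\dE\Bigl[\sup_{n\geq1}\sqrt n\,\Delta_n\Bigr]\leq C\Bigl(1+\sup_{n\geq1}W_n\Bigr).
$$
The roles of $\cE$ and $\cE_n$ cannot be exchanged. If $u$ and $v$ both minimize $L$ and $\rho(u,v)>0$, the LIL shows that $\sqrt n\,\cE_n(u)$ is almost surely unbounded.
\end{rem}

\begin{thm}
\label{T-AS}
Assume $(\cA_1)$ and $(\cA_2)$. Then
\begin{equation}
\label{AS}
\lim_{n\to\infty}\sqrt n\,\Delta_n=0\as
\end{equation}
\end{thm}

\noindent
The next theorem identifies the rates that empirical risk minimization can exhibit at all large sample sizes.

\begin{thm}
\label{T-INT}
Assume $(\cA_1)$ and $(\cA_3)$. Then, for every distribution of $X$,
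\begin{equation}
\label{INT}
\sum_{n=1}^\infty\frac{\dE[\Delta_n]}{\sqrt n}\leq CJ_*.
\end{equation}
Conversely, let $(r_n)$ be a positive nonincreasing sequence such that $\sum r_n/\sqrt n<\infty$. For the loss $(1-\alpha)\ell_\alpha$ on $\Theta=[0,1]$, there is a distribution on $[0,1]$ under which any empirical risk minimizer satisfies $\dE[\cE(\wh\theta_n)]\geq r_n$ for $n$ large enough.
\end{thm}

\begin{rem}
Thus, the expected excess risk can stay above $n^{-1/2}(\log n)^{-\beta}$ if and only if $\beta>1$. By Kronecker's lemma, it is always $o(n^{-1/2}/\log n)$ along a set of integers of logarithmic density one. Nevertheless, no rate can be added to \eqref{AS}. Given positive numbers $\veps_n\to0$, choose $(n_j)$ increasing with $\sum\veps_{n_j}<\infty$, and let $r_n$ be the sum of the $\veps_{n_j}/\sqrt{n_j}$ over $n_j\geq n$. Inequality \eqref{LOWER} below shows that, with positive probability, $\sqrt n\,\cE(\wh\theta_n)\geq\veps_n$ infinitely often.
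\end{rem}

We now turn to stochastic approximation. Assume $(\cA_4)$, fix $\theta_0\in\Theta$, and let $g(\theta,x)$ be a measurable subgradient of $\ell(\cdot,x)$ at $\theta$. We denote by $\Pi_K$ the projection on a closed convex set $K$. The stream is cut into successive epochs $k=1,2,\ldots$, and epoch $k$ is cut into stages $j=0,\ldots,2k$. Each epoch starts from $z_0=\theta_0$. Stage $j$ reads $m=2^{2k-j}$ new observations $X'_1,\ldots,X'_m$ and computes
\begin{equation}
\label{RM}
\zeta_1=z_j,\qquad
\zeta_{t+1}=\Pi_{\Theta_j}\Bigl(\zeta_t-\frac{2^{-j}}{\sqrt m}\,g(\zeta_t,X'_t)\Bigr),\qquad
z_{j+1}=\frac1m\sum_{t=1}^m\zeta_t,
\end{equation}
where $\Theta_j=\{u\in\Theta:\|u-z_j\|\leq2^{-j}\}$. The output of the epoch is $z_{2k+1}$. Let $\theta_n$ be the last output available at time $n$, and $\theta_n=\theta_0$ if there is none. Restarts on shrinking balls or with shrinking steps are classical \cite{FKT,HJ,JN}. What is new is the following guarantee.

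\begin{thm}
\label{T-RM}
Assume $(\cA_4)$ in $\dR^d$. Then, for all $x\geq1$, algorithm \eqref{RM} satisfies
$$
\dP\Bigl(\forall n\geq1,\quad\cE(\theta_n)\leq C\sqrt{\frac{d+x}{n}}\Bigr)\geq1-e^{-x}.
$$
In addition, $\sqrt n\,\cE(\theta_n)\to0$ a.s.
\end{thm}

\noindent
In infinite dimension, $W_n$ may be of order $\sqrt n$ and empirical minimizers may be inconsistent \cite{SSSS}. Even so, the optimal rate of stochastic convex optimization \cite{NJLS} can be attained uniformly in time, with no dependence on the dimension. For a permutation $\sigma$ of $\{1,\ldots,n\}$, let $\zeta_1^\sigma=\theta_0$ and
\begin{equation}
\label{SYM}
\zeta^\sigma_{t+1}=\Pi_\Theta\Bigl(\zeta_t^\sigma-\frac1{\sqrt n}\,g(\zeta_t^\sigma,X_{\sigma(t)})\Bigr),\qquad
\ol\theta_n=\frac1{n!}\sum_\sigma\frac1n\sum_{t=1}^n\zeta_t^\sigma.
\end{equation}

\begin{thm}
\label{T-HILB}
Assume $(\cA_4)$. Then, for all $x\geq1$,
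$$
\dP\Bigl(\forall n\geq1,\quad\cE(\ol\theta_n)\leq C\sqrt{\frac xn}\Bigr)\geq1-e^{-x}.
$$
\end{thm}

\begin{rem}
Algorithm \eqref{RM} stores four vectors, whereas \eqref{SYM} needs the whole sample. We do not know whether a bounded number of vectors suffices for the dimension-free bound.
\end{rem}

We finally come back to the estimator \eqref{VALUE} of the optimal value. The next result applies to empirical minimizers over a Donsker class, by Theorem \ref{T-AS}, and to algorithm \eqref{RM}, by Theorem \ref{T-RM}.

\begin{thm}
\label{T-VAL}
Assume $(\cA_1)$, and let $(\theta_n)$ be an adapted sequence in $\Theta$ such that $\sqrt n\,\cE(\theta_n)\to0$ a.s. Suppose that $L$ has a minimizer $\theta^*$ such that $\tau^2=\Var(\ell(\theta^*,X))$ is finite and $\rho(\theta,\theta^*)\to0$ as $\cE(\theta)\to0$. Then, we have the QSL
\begin{equation}
\label{QSL}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\bigl(\wt\vartheta_k-\vartheta\bigr)^2=\tau^2\as
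\end{equation}
and, for both signs, the LIL
\begin{equation}
\label{LIL}
\limsup_{n\to\infty}\ \pm\Bigl(\frac n{2\log\log n}\Bigr)^{1/2}\bigl(\wt\vartheta_n-\vartheta\bigr)=\tau\as
\end{equation}
Moreover,
\begin{equation}
\label{CLT}
\sqrt n\,\bigl(\wt\vartheta_n-\vartheta\bigr)\overset{\mathcal L}{\longrightarrow}\cN(0,\tau^2).
\end{equation}
\end{thm}

\noindent
For superquantiles, no prior bound on the quantile is needed. Let $\varphi=\pi^{-1}\arctan$. Run \eqref{RM} on the observations $\varphi(X_n)$, with the loss $(1-\alpha)\ell_\alpha$ on $[-1/2,1/2]$. Let $\theta_n$ be the image of its output by $\varphi^{-1}$, with the convention $\varphi^{-1}(\pm1/2)=0$, and use it in \eqref{VALUE} with the loss $\ell_\alpha$. Besides $n$, this procedure stores five real numbers.

\begin{cor}
\label{C-SQ}
Assume that $\dE[X_+^2]<\infty$ and that $X$ has a unique quantile $\theta_\alpha$ of order $\alpha$. Then \eqref{QSL}, \eqref{LIL} and \eqref{CLT} hold with $\vartheta=\vartheta_\alpha$ and
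$$
\tau^2=\frac{\Var\bigl((X-\theta_\alpha)_+\bigr)}{(1-\alpha)^2}.
$$
\end{cor}

\noindent
These are the best constants found in \cite{BCG}. With our quantile recursion, they are obtained for distributions that may have atoms, no density, or a density vanishing at $\theta_\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our level set approach}
\label{S-A}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In order to be selected, a point with a large excess risk has to beat all the points with a much smaller one, and in particular the closest of them. The probability of an error at a given scale is thus governed by the distance between two nested level sets of $\cE$. This comparison was used by Koltchinskii \cite{Kol}, at a fixed sample size, to handle multiple minima. Our key observation is that although these distances may go to zero arbitrarily slowly, few of them can be large. Let $N(h)$ be the largest size of an $h$-separated subset of $\Theta$.

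\begin{lem}
\label{L-COUNT}
Let $\rho$ be any pseudometric on $\Theta$, let $(T_j)_{j\in\dZ}$ be a nonincreasing sequence of nonempty subsets, and let $q\geq1$ be an integer. Denote $h_j=\sup_{u\in T_j}\rho(u,T_{j+q})$. Then, for all $h>0$,
$$
\#\{j\in\dZ:h_j>h\}\leq qN(h).
$$
\end{lem}

\begin{proof}
Whenever $h_j>h$, choose $u_j\in T_j$ with $\rho(u_j,T_{j+q})>h$. If $j'\geq j+q$, then $u_{j'}\in T_{j+q}$, so that $\rho(u_j,u_{j'})>h$. The points whose indices lie in a given class modulo $q$ are therefore $h$-separated.
\end{proof}

\noindent
We shall see that, at a scale where the distance is $h$, an error of size $y/\sqrt n$ has probability about $\exp(-cy^2/h^2)$. A Sudakov inequality bounds the number of such scales by about $\exp(CW_n^2/h^2)$. The two exponents have the same dependence on $h$, so the union bound costs nothing once $y$ is a large multiple of $W_n$. The next two lemmas put these classical tools in the form that we need. Denote
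$$
Z_n(h)=\sqrt n\sup_{\rho(u,v)\leq h}\bigl(G_n(u)-G_n(v)\bigr).
$$

\begin{lem}
\label{L-CONC}
Assume $(\cA_1)$. For all $h,z>0$ such that $z\geq2w_n(h)$,
$$
\dP\Bigl(\max_{m\leq n}Z_m(h)\geq z\sqrt n\Bigr)\leq\exp\Bigl(-\frac{z^2}{20(h^2+z/\sqrt n)}\Bigr).
$$
\end{lem}

\begin{proof}
The variable $Z=Z_n(h)$ is a supremum of sums of independent, identically distributed and centered variables, bounded by $2$ and with variance at most $h^2$. Bousquet's form of Talagrand's inequality \cite{Bou} states that for all $\lambda\geq0$,
$$
\log\dE\bigl[e^{\lambda(Z-\dE Z)}\bigr]\leq\frac v4\bigl(e^{2\lambda}-1-2\lambda\bigr),\qquad v=nh^2+4\dE Z.
$$
Since $(Z_m(h))$ is a submartingale, Doob's inequality and the usual optimization in $\lambda$ give
$$
\dP\Bigl(\max_{m\leq n}Z_m(h)\geq\dE Z+s\Bigr)\leq\exp\Bigl(-\frac{s^2}{2v+4s/3}\Bigr).
$$
It remains to take $s=z\sqrt n/2$ and to use $\dE Z\leq s$.
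\end{proof}

\begin{lem}
\label{L-SUD}
Assume $(\cA_1)$. There is a universal constant $c_0>0$ such that, whenever $nh^2\geq32$,
$$
W_n\geq c_0\min\Bigl(h\sqrt{\log N(h)},\ \sqrt n\,h^2\Bigr).
$$
\end{lem}

\begin{proof}
We use Talagrand's minoration for Bernoulli processes \cite{Tal}. If $t_1,\ldots,t_m\in\dR^n$ have coordinates bounded by $b$ and mutual Euclidean distances at least $a$, and if $(\epsilon_i)$ are independent random signs, then
\begin{equation}
\label{BERN}
\dE\Bigl[\max_{l\leq m}\sum_{i=1}^n\epsilon_it_{l,i}\Bigr]\geq c\min\Bigl(a\sqrt{\log m},\ \frac{a^2}b\Bigr).
\end{equation}
Take an $h$-separated family $u_1,\ldots,u_m$ with $m=\min(N(h),\lfloor\exp(nh^2/32)\rfloor)$, so that $\log m\geq\min(\log N(h),nh^2/64)$. Let $(X'_i)$ be an independent copy of $(X_i)$ and
$$
t_{l,i}=\ell(u_l,X_i)-\ell(u_1,X_i)-\ell(u_l,X'_i)+\ell(u_1,X'_i).
$$
For $l\neq l'$, the variables $(t_{l,i}-t_{l',i})^2/4$ lie in $[0,1]$ and have mean greater than $h^2/2$. By Chernoff's inequality,
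$$
\dP\bigl(\|t_l-t_{l'}\|^2\leq nh^2\bigr)\leq\exp(-nh^2/16)\leq m^{-2}.
$$
Hence, with probability at least $1/2$, \eqref{BERN} applies conditionally on the two samples, with $a=h\sqrt n$ and $b=2$. Its left-hand side is always nonnegative. By symmetry, its expectation equals $\dE[\max_l\sum_it_{l,i}]$, which is at most $2\sqrt n\,W_n$. The lemma follows.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the results on empirical risk minimization}
\label{S-ERM}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The error probability at one scale.}
Fix $y>0$. For $j\in\dZ$, let
$$
T_j=\bigl\{\theta\in\Theta:\cE(\theta)\leq y2^{-j}\bigr\},\qquad h_j=\sup_{u\in T_j}\rho(u,T_{j+3})\leq1.
$$
For $k\geq0$ and $i\geq1$, let $r_{k,i}=2\max\bigl(h_{k-i},\sqrt{y2^{-k}}\bigr)$ and
$$
A_k=\bigl\{\Delta_n>y2^{-k}\text{ for some }n\text{ with }4^{k-1}<n\leq4^k\bigr\}.
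$$

\begin{lem}
\label{L-SCALE}
Assume $(\cA_1)$, and suppose that
\begin{equation}
\label{COND}
w_{4^k}(r_{k,i})\leq2^{i-6}y\qquad\text{for all }i\geq1.
\end{equation}
Then, for a universal constant $c_1>0$,
\begin{equation}
\label{SCALE}
\dP(A_k)\leq\sum_{i=1}^\infty\exp\Bigl(-\frac{c_12^iy^2}{\max(h_{k-i}^2,\,y2^{-k})}\Bigr).
\end{equation}
\end{lem}

\begin{proof}
On $A_k$, there are $4^{k-1}<n\leq4^k$ and $u\in\Theta$ such that $\cE(u)-2\cE_n(u)>y2^{-k}$. In particular, $\cE_n(u)<\cE(u)/2$ and $u\notin T_k$. Thus $u\in T_{k-i}\setminus T_{k-i+1}$ for some $i\geq1$. Since $r_{k,i}>h_{k-i}$, we can find $v\in T_{k-i+3}$ with $\rho(u,v)\leq r_{k,i}$. This point satisfies $\cE(v)<\cE(u)/4$. As $L_n(u)-L_n(v)\leq\cE_n(u)$, we get
$$
\frac{G_n(u)-G_n(v)}{\sqrt n}\geq\cE(u)-\cE(v)-\cE_n(u)>\frac{\cE(u)}4>2^{i-k-3}y.
$$
Multiplying by $n>4^{k-1}$, we find that $Z_n(r_{k,i})>2^kz$ with $z=2^{i-5}y$. By \eqref{COND}, Lemma \ref{L-CONC} applies to this event with the sample size $4^k$. Since $r_{k,i}^2+z2^{-k}\leq2^{i+1}r_{k,i}^2$, a union bound over $i$ gives \eqref{SCALE}.
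\end{proof}

\subsection{The pathwise bounds.}

\begin{proof}[\bf Proof of Theorem \ref{T-UNIF}]
Fix a universal constant $\gamma>0$ such that $\gamma\leq1/32$, $\gamma<c_0/4$ and $\gamma^2\leq c_0^2c_1/4$. We claim that for all $y\geq12$,
\begin{equation}
\label{CLAIM}
\sum_{k\,:\,W_{4^k}\leq\gamma y}\dP(A_k)\leq C\exp(-cy^2).
\end{equation}
Since $\Delta_n\leq1$, the event $A_k$ is empty unless $2^k>y$, and we only consider such $k$. Condition \eqref{COND} holds because $\gamma\leq1/32$. We split the terms $(k,i)$ arising from \eqref{SCALE} into two groups.

The terms with $h_{k-i}^2\leq y2^{-k}$ contribute at most
$$
\sum_{k\,:\,2^k>y}\ \sum_{i\geq1}\exp\bigl(-c_12^{i+k}y\bigr)\leq\sum_{l\geq0}\sum_{i\geq1}\exp\bigl(-c_12^{i+l}y^2\bigr)\leq C\exp(-cy^2).
$$

For any other term, let $m\geq1$ be such that $2^{-m}<h_{k-i}\leq2^{1-m}$. With $n=4^k$ and $h=2^{-m}$, we have $\sqrt n\,h^2>y/4$ and $nh^2>y^2/4\geq32$. As $W_n\leq\gamma y<c_0\sqrt n\,h^2$, Lemma \ref{L-SUD} forces
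$$
\log N(2^{-m})\leq\frac{\gamma^2}{c_0^2}\,4^my^2\leq c_14^{m-1}y^2.
$$
For given $i$ and $m$, Lemma \ref{L-COUNT} leaves at most $3N(2^{-m})$ values of $k$, and each of them contributes at most $\exp(-c_12^i4^{m-1}y^2)$. The second group is therefore bounded by
$$
3\sum_{i\geq1}\sum_{m\geq1}\exp\bigl(-c_1(2^i-1)4^{m-1}y^2\bigr)\leq C\exp(-cy^2),
$$
which proves \eqref{CLAIM}.

We now apply \eqref{CLAIM} to each $y_l=C_12^l\sqrt x$, $l\geq0$. If $C_1$ is a large enough universal constant, the total probability of the events involved is at most $e^{-x}$. Suppose that none of them occurs. Given $4^{k-1}<n\leq4^k$, let $l$ be the smallest index with $W_{4^k}\leq\gamma y_l$. Then
$$
\sqrt n\,\Delta_n\leq y_l\leq\max\bigl(C_1\sqrt x,\ 2W_{4^k}/\gamma\bigr).
$$
Finally, $L_{n+1}$ is the average of its $n+1$ leave-one-out versions, so that $W_n/\sqrt n$ is nonincreasing by convexity. Hence $W_{4^k}\leq2W_n$, which gives \eqref{UNIF}.
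\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-AS}]
Let $r>0$ and cover $\Theta$ by $N(r)<\infty$ balls of radius $r$. Comparing each point with a center gives $W_n\leq2w_n(r)+N(r)^2$, so that $(W_n)$ is bounded by $(\cA_2)$. Applying Lemma \ref{L-SUD} inside each ball and letting $n\to\infty$, we also obtain for all $h>0$,
$$
\log N(h)\leq\log N(r)+\frac1{c_0^2h^2}\limsup_{n\to\infty}w_n^2(2r).
$$
Fix $y>0$. Choosing $r$ small enough, we find a finite constant $K$ such that
\begin{equation}
\label{SMALLENT}
N(2^{-m})\leq K\exp\bigl(c_14^{m-1}y^2\bigr)\qquad\text{for all }m\geq1.
\end{equation}

The inequality in \eqref{COND} is obvious when $2^{i-6}y\geq\sup_nW_n$. For each of the finitely many other values of $i$, Lemma \ref{L-COUNT} shows that $r_{k,i}\to0$ as $k\to\infty$. By $(\cA_2)$, condition \eqref{COND} thus holds for all $k$ greater than some $k_0$. From \eqref{SCALE} and Lemma \ref{L-COUNT},
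$$
\sum_{k>k_0}\dP(A_k)\leq\sum_{k\geq0}\sum_{i\geq1}\exp\bigl(-c_12^{i+k}y\bigr)
+3\sum_{i\geq1}\sum_{m\geq1}N(2^{-m})\exp\bigl(-c_12^i4^{m-1}y^2\bigr),
$$
which is finite by \eqref{SMALLENT}. The Borel-Cantelli lemma gives $\limsup\sqrt n\,\Delta_n\leq y$ a.s., and $y$ is arbitrary.
\end{proof}

\subsection{The integral test.}
Theorem \ref{T-INT} rests on a different mechanism. For a function $z$ on $\Theta$ and $\lambda\geq0$, let $S(z,\lambda)=\sup_\Theta(z-\lambda\cE)$. Substituting $L_n=\vartheta+\cE-G_n/\sqrt n$ in \eqref{DEFDELTA} yields the identity
\begin{equation}
\label{IDENT}
\sqrt n\,\Delta_n=2\Bigl(S\bigl(G_n,\sqrt n/2\bigr)-S\bigl(G_n,\sqrt n\bigr)\Bigr).
\end{equation}
If the distribution of $G_n$ did not depend on $n$, the expectations of these differences would telescope along $n=4^k$. It is therefore enough to replace $G_n$ by its Gaussian limit with a summable error.

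Without changing $\Delta_n$, we may assume that $\Theta$ is countable and, after subtracting one of the losses from all of them, that $|\ell|\leq1$. Let $G$ be the centered Gaussian process with the covariance of $G_1$, and let $J_1=J(1)\geq1$. By concavity, $J(h)\geq hJ_1$ on $[0,1]$, and hence $J_1\leq J_*$. The next lemma follows the smoothing method for suprema with a drift, as used for example in \cite{CCK}.

\begin{lem}
\label{L-GAUSS}
Let $n\geq J_1^2$ and $h=(J_1^2/n)^{1/14}$. For every bounded function $b$ on $\Theta$,
$$
\bigl|\dE[\sup(G_n+b)]-\dE[\sup(G+b)]\bigr|\leq CJ(h).
$$
\end{lem}

\begin{proof}
Let $P$ be the distribution of $X$, and let $u_1,\ldots,u_M$ be a maximal $h$-separated family for the $L^2(P)$ distance. Then $\log M\leq J_1^2/h^2$. Let $\pi$ send each point to one of the $u_l$ at distance at most $h$, and let $b_l=\sup\{b(u):\pi(u)=u_l\}$. For any function $z$,
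$$
\Bigl|\sup_\Theta(z+b)-\max_{l\leq M}\bigl(z(u_l)+b_l\bigr)\Bigr|\leq\sup_u|z(u)-z(\pi(u))|.
$$
For $z=G$, the right-hand side has expectation at most $CJ(h)$, by Dudley's entropy bound. For $z=G_n$, we use the local maximal inequality of \cite{VW11}. It states that for a class of functions bounded by one, with $L^2(P)$ norms at most $h$ and uniform entropy integral at most $I$ on $[0,h]$, the expected supremum of the empirical process is at most $C(I+I^2/(h^2\sqrt n))$. For the class of the differences $\ell(u,\cdot)-\ell(\pi(u),\cdot)$, we may take $I=CJ(h)$. Since $J(h)/(h^2\sqrt n)\leq h^5\leq1$, we again obtain $CJ(h)$.

It remains to compare the two finite maxima. Let $\beta=(\sqrt n\,J_1^2/h^2)^{1/3}=\sqrt n\,h^4$ and, for $z\in\dR^M$,
$$
\psi(z)=\frac1\beta\log\sum_{l=1}^Me^{\beta(z_l+b_l)},\qquad p_l(z)=e^{\beta(z_l+b_l-\psi(z))}.
$$
The function $\psi$ is within $\beta^{-1}\log M$ of the maximum. For a vector $Y$, the third derivative of $t\mapsto\psi(z+tY)$ is $\beta^2$ times the third central moment of $(Y_l)$ under the weights $p_l(z+tY)$. By Jensen's inequality, $p_l(z+tY)\leq p_l(z)\exp(\beta t(Y_l-\ol Y))$, where $\ol Y=\sum_lp_l(z)Y_l$. The third derivative is thus bounded in absolute value by
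$$
8\beta^2\sum_{l=1}^Mp_l(z)\,|Y_l|^3\exp\bigl(\beta t(Y_l-\ol Y)\bigr).
$$
For $0\leq t\leq n^{-1/2}$, we have $\beta t\leq1$. The expectation of this bound is then at most $C\beta^2$, both for the bounded vector $Y=(G_1(u_l))$ and for the Gaussian vector $Y=(G(u_l))$. These two vectors have the same moments of orders one and two. Replacing the $n$ summands of $G_n$ by Gaussian vectors one at a time, Taylor's formula shows that the expectation of $\psi$ changes by at most $C\beta^2/\sqrt n$ in total. The two expected maxima therefore differ by at most
$$
\frac{\log M}\beta+\frac{C\beta^2}{\sqrt n}\leq CJ_1h\leq CJ(h).
$$
This completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-INT}]
The function $\Phi(\lambda)=\dE[S(G,\lambda)]$ is Lipschitz, nonincreasing and nonnegative, and $\Phi(0)\leq CJ_1$ by Dudley's bound. For every $\lambda>0$, the sum of $1/n$ over $\lambda^2\leq n\leq4\lambda^2$ is at most $1+\log4<3$. By Fubini's theorem,
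$$
\sum_{n=1}^\infty\frac{\Phi(\sqrt n/2)-\Phi(\sqrt n)}n\leq3\int_0^\infty|\Phi'(\lambda)|\,d\lambda\leq CJ_1.
$$
The terms $n<J_1^2$ in \eqref{INT} contribute at most $2J_1$, since $\Delta_n\leq1$. For the other terms, \eqref{IDENT} and Lemma \ref{L-GAUSS} give
$$
\sum_{n\geq J_1^2}\frac{\dE[\Delta_n]}{\sqrt n}\leq CJ_1+C\sum_{n\geq J_1^2}\frac1n\,J\bigl((J_1^2/n)^{1/14}\bigr).
$$
By comparison with an integral, the last sum is at most $J_1+14J_*$. This proves \eqref{INT}.

For the converse, let $\kappa=\frac12\dP(\cN(0,\alpha(1-\alpha))<-1)$. For small $p>0$, define
$$
q(p)=\frac1{\kappa\log2}\int_0^p\frac{r_{\lfloor1/(4s^2)\rfloor}}{s^2}\,ds.
$$
The change of variable $t=1/(4s^2)$ shows that this integral converges, because $\sum r_n/\sqrt n$ does. Extend $q$ from a neighborhood of zero to an increasing homeomorphism from $[0,1-\alpha]$ onto $[0,1]$. Let $X=q((U-\alpha)_+)$, where $U$ is uniform on $[0,1]$. Its distribution function satisfies $F(q(p))=\alpha+p$, and $\cE(\theta)=\int_0^\theta(F(t)-\alpha)\,dt$ is increasing on $[0,1]$. For $p=n^{-1/2}$ and $n$ large, the monotonicity of $(r_n)$ yields
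$$
\cE(q(p))\geq\int_{p/2}^psq'(s)\,ds\geq\frac{r_n}\kappa.
$$
Let $F_n$ be the empirical distribution function. Any empirical minimizer satisfies $F_n(\wh\theta_n)\geq\alpha$, so that $\wh\theta_n>q(p)$ as soon as $F_n(q(p))<\alpha$. By the central limit theorem, the probability of the latter event tends to $2\kappa$. Consequently, for $n$ large enough,
\begin{equation}
\label{LOWER}
\dP\bigl(\cE(\wh\theta_n)\geq r_n/\kappa\bigr)\geq\kappa,
\end{equation}
and hence $\dE[\cE(\wh\theta_n)]\geq r_n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the results on stochastic approximation}
\label{S-CVX}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both proofs use the standard inequality for projected gradient steps. If $\zeta_{t+1}=\Pi_K(\zeta_t-ag_t)$ with $\|g_t\|\leq1$, then expanding $\|\zeta_t-ag_t-u\|^2$ and summing gives, for all $u\in K$,
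\begin{equation}
\label{REGRET}
\sum_{t=1}^m\langle g_t,\zeta_t-u\rangle\leq\frac{\|\zeta_1-u\|^2}{2a}+\frac{am}2.
\end{equation}

\subsection{The finite dimensional case.}

\begin{proof}[\bf Proof of Theorem \ref{T-RM}]
Consider stage $j$ of epoch $k$. Let $r=2^{-j}$ and
$$
\eta_j=L(z_{j+1})-\min_{\Theta_j}L.
$$
We work conditionally on the earlier stages, and choose a minimizer $u$ of $L$ on $\Theta_j$. The right-hand side of \eqref{REGRET} is at most $r\sqrt m$. Each term on the left lies in $[-2r,2r]$ and has conditional mean at least $L(\zeta_t)-L(u)$. By convexity and the Azuma-Hoeffding inequality, $\dP(\eta_j>(1+s)r/\sqrt m)\leq\exp(-s^2/8)$ for all $s\geq0$. Since $m/r^2=4^k2^j$, it follows that for all $\veps>0$,
\begin{equation}
\label{STAGE}
\dP(\eta_j>\veps)\leq2\exp\bigl(-4^k2^j\veps^2/32\bigr).
\end{equation}

Fix $y>0$ and let $T_k=\{\theta\in\Theta:\cE(\theta)\leq y2^{-k}\}$. We now use the Euclidean distance, and set
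$$
h_k=\sup_{u\in T_k}\dist(u,T_{k+1}),\qquad\delta=y2^{-k-1}.
$$
For all $\lambda\geq1$ and $u\in\Theta$, we have the implication
\begin{equation}
\label{ERRB}
\cE(u)\leq(1+\lambda)\delta\quad\Longrightarrow\quad\dist(u,T_{k+1})\leq\lambda h_k.
\end{equation}
Indeed, let $v$ be the projection of $u$ on $T_{k+1}$ and $u'=v+(u-v)/\lambda$. By convexity, $\cE(u')\leq2\delta$, that is $u'\in T_k$. The projection of $u'$ is still $v$, so that $\|u-v\|/\lambda\leq h_k$.

Let $p=p_k$ be the largest integer in $[0,2k]$ such that $h_k\leq2^{-p}$. Suppose that
\begin{equation}
\label{GOOD}
\eta_j\leq2^{p-j-1}\delta\quad\text{for }j<p,\qquad\quad\eta_j\leq2^{-(j-p)/4}\delta\quad\text{for }p\leq j\leq2k.
\end{equation}
The set $\Theta_0=\Theta$ meets $T_{k+1}$. If $j<p$ and $\Theta_j$ meets $T_{k+1}$, then $\cE(z_{j+1})\leq\delta+\eta_j$, and \eqref{ERRB} gives $\dist(z_{j+1},T_{k+1})\leq2^{-j-1}$. By induction, $\Theta_p$ meets $T_{k+1}$, so that $\cE(z_{p+1})\leq\delta+\eta_p$. Moreover, we always have $\cE(z_{j+1})\leq\cE(z_j)+\eta_j$, because $z_j\in\Theta_j$. The output $z^{(k)}$ of epoch $k$ thus satisfies
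$$
\cE(z^{(k)})\leq\delta+\sum_{j=p}^{2k}\eta_j\leq8\delta=4y2^{-k}.
$$
By \eqref{STAGE}, the probability that \eqref{GOOD} fails is at most $4\sum_{i\geq0}\exp(-2^{p+i/2}y^2/512)$.

We next count the epochs with a given value of $p$. If $p_k=p$, then either $2k=p$ or $h_k>2^{-p-1}$. By Lemma \ref{L-COUNT} and the volume bound $N(h)\leq(1+2/h)^d$, there are at most $1+(1+2^{p+2})^d\leq2^{(p+3)d}$ such epochs. Consequently,
$$
\sum_{k\geq1}\dP\bigl(2^k\cE(z^{(k)})>4y\bigr)\leq4\sum_{p\geq0}\sum_{i\geq0}2^{(p+3)d}\exp\bigl(-2^{p+i/2}y^2/512\bigr).
$$
The right-hand side is finite for every $y>0$, so that $2^k\cE(z^{(k)})\to0$ a.s. It is at most $e^{-x}$ when $y^2=C(d+x)$ with $C$ large enough. Finally, epoch $k$ uses fewer than $2\cdot4^k$ observations. If $k$ epochs are completed at time $n$, we thus have $n\leq16\cdot4^k$. Both statements follow, the case $k=0$ being covered by $\cE\leq1$.
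\end{proof}

\subsection{The Hilbert space case.}
We shall show that $\ol\theta_n$ nearly minimizes a linearized empirical risk, to which Theorem \ref{T-UNIF} applies with $W_n\leq1$. The splitting of the loss into a linear part and a nonnegative part is borrowed from \cite{CLY}. The treatment of random permutations follows \cite{Sha}.

\begin{proof}[\bf Proof of Theorem \ref{T-HILB}]
By weak compactness, $L$ has a minimizer on $\Theta$. After a translation, we may assume that it is the origin. Every subgradient of $L$ at $0$ is the expectation of a measurable selection of subgradients of $\ell(\cdot,X)$ at $0$, see Theorem 2.7.2 in \cite{Cla}. There is thus such a selection $g^*$, with $\|g^*\|\leq1$, for which $\langle\dE[g^*(X)],u\rangle\geq0$ on $\Theta$. With $\xi=g^*-\dE[g^*(X)]$, we can write
\begin{equation}
\label{SPLIT}
\ell(u,\cdot)-\ell(0,\cdot)=\langle\xi(\cdot),u\rangle+B(u,\cdot),\qquad0\leq B\leq3,\qquad\dE[B(u,X)]=\cE(u).
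\end{equation}
Let $\ol\xi_n$ and $B_n(u)$ be the empirical means of $\xi$ and $B(u,\cdot)$, and let
$$
m_n(a)=\inf_{u\in\Theta}\bigl(a\cE(u)+\langle\ol\xi_n,u\rangle\bigr).
$$
For $0<a\leq2$, the auxiliary loss $(a\cE(u)+\langle\xi(\cdot),u\rangle)/4$ satisfies $(\cA_1)$. Its complexity $W_n$ is at most one, and its variable $\Delta_n$ equals $(m_n(a)-m_n(a/2))/2$. We apply Theorem \ref{T-UNIF} with $a=2,1,1/2$. With probability at least $1-3e^{-x}$,
\begin{equation}
\label{H0}
m_n(2)\leq m_n(1/4)+C\sqrt{x/n}\qquad\text{for all }n\geq1.
\end{equation}

Now fix $n\geq x$ and put $s=\sqrt{nx}$. Let $\dE_\sigma$ denote the average over all permutations, and
$$
R_n=\dE_\sigma\Bigl[\frac1n\sum_{t=1}^n\bigl(\ell(\zeta_t^\sigma,X_{\sigma(t)})-\ell(0,X_{\sigma(t)})\bigr)\Bigr].
$$
We bound $R_n$ from both sides. We shall use the fact that, for any variable $Y$ in $[0,1]$, $\dE[e^{-Y}]\leq e^{-\dE Y/2}$ and $\dE[e^Y]\leq e^{2\dE Y}$.

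\vspace{1ex}
$\bullet$ We begin with the lower bound. For each $\sigma$, the point $\zeta_t^\sigma$ only depends on $X_{\sigma(1)},\ldots,X_{\sigma(t-1)}$. By successive conditioning,
$$
\dE\Bigl[\exp\Bigl(\frac13\sum_{t=1}^n\Bigl(\frac12\cE(\zeta_t^\sigma)-B(\zeta_t^\sigma,X_{\sigma(t)})\Bigr)\Bigr)\Bigr]\leq1.
$$
By Jensen's inequality, this remains true when $\dE_\sigma$ is inserted in the exponent. Since $\cE$ is convex, the contribution of $B$ to $R_n$ is at least $\cE(\ol\theta_n)/2-3s/n$, with probability at least $1-e^{-s}$.

For the linear part, fix the sample and let $\mu_t$ be the mean of $\xi(X_{\sigma(t)}),\ldots,\xi(X_{\sigma(n)})$. For a uniform permutation, $\mu_t$ is the conditional mean of $\xi(X_{\sigma(t)})$ given $\sigma(1),\ldots,\sigma(t-1)$. The variance formula for sampling without replacement gives $\dE_\sigma\|\mu_t-\ol\xi_n\|^2\leq1/(n-t+1)$. As $\|\zeta_t^\sigma\|\leq1$,
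$$
\Bigl|\dE_\sigma\sum_{t=1}^n\langle\xi(X_{\sigma(t)})-\ol\xi_n,\zeta_t^\sigma\rangle\Bigr|\leq\sum_{t=1}^n\frac1{\sqrt{n-t+1}}\leq2\sqrt n.
$$
This bound holds for every sample, which is the reason for the symmetrization. Hence, with probability at least $1-e^{-s}$,
\begin{equation}
\label{H1}
R_n\geq\frac12\cE(\ol\theta_n)+\langle\ol\xi_n,\ol\theta_n\rangle-C\sqrt{x/n}.
\end{equation}

$\bullet$ For the upper bound, \eqref{REGRET} and \eqref{SPLIT} give
$$
R_n\leq\inf_{v\in\Theta}\bigl(B_n(v)+\langle\ol\xi_n,v\rangle\bigr)+\frac1{\sqrt n}.
$$
Let $\rho$ now denote the pseudometric of the auxiliary loss. Letting the sample size go to infinity in Lemma \ref{L-SUD}, we get $\log N(h)\leq C/h^2$ for all $h>0$. We can thus partition $\Theta$ into at most $\exp(C\sqrt n)$ cells of $\rho$-diameter at most $2n^{-1/4}$. In each cell, choose a deterministic point whose excess risk is within $1/n$ of the infimum over the cell. By a union bound, with probability at least $1-e^{-s}$, all the chosen points $v$ satisfy
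$$
B_n(v)\leq2\cE(v)+\frac{3(s+C\sqrt n)}n.
$$
By Lemma \ref{L-CONC} with $h=2n^{-1/4}$ and $z=60\sqrt x$, we also have, with probability at least $1-e^{-s}$, that $\langle\ol\xi_n,v-u\rangle\leq C\sqrt{x/n}$ whenever $u$ and $v$ share a cell. On these two events,
\begin{equation}
\label{H2}
R_n\leq m_n(2)+C\sqrt{x/n}.
\end{equation}

$\bullet$ Since $\sum_{n\geq x}e^{-\sqrt{nx}}\leq5e^{-x}$, inequalities \eqref{H0}, \eqref{H1} and \eqref{H2} hold for all $n\geq x$ with probability at least $1-18e^{-x}$. They imply that
$$
\frac12\cE(\ol\theta_n)+\langle\ol\xi_n,\ol\theta_n\rangle\leq m_n(1/4)+C\sqrt{x/n}\leq\frac14\cE(\ol\theta_n)+\langle\ol\xi_n,\ol\theta_n\rangle+C\sqrt{x/n},
$$
and therefore $\cE(\ol\theta_n)\leq C\sqrt{x/n}$. This bound is obvious for $n<x$. Replacing $x$ by $4x$ completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
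\section{Proofs of the results on optimal values}
\label{S-VAL}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[\bf Proof of Theorem \ref{T-VAL}]
Let $\veps_k=\ell(\theta_{k-1},X_k)-L(\theta_{k-1})$ and $M_n=\veps_1+\cdots+\veps_n$. By \eqref{VALUE} and the assumption on $(\theta_n)$,
\begin{equation}
\label{DECOMP}
n\bigl(\wt\vartheta_n-\vartheta\bigr)=M_n+\sum_{k=0}^{n-1}\cE(\theta_k)=M_n+o(\sqrt n)\as
\end{equation}
Write $\veps_k=Y_k+d_k$, where $Y_k=\ell(\theta^*,X_k)-\vartheta$. The martingale $D_n=d_1+\cdots+d_n$ satisfies $|d_k|\leq2$ and
$$
\dE[d_k^2\,|\,\cF_{k-1}]=\rho^2(\theta_{k-1},\theta^*)\longrightarrow0\as
$$
By dominated convergence, $\dE[D_n^2]=o(n)$. Furthermore, a martingale with bounded increments converges where its predictable quadratic variation is bounded, and obeys the LIL elsewhere \cite{Fre}. Hence $D_n=o(\sqrt{n\log\log n})$ a.s. The central limit theorem and the Hartman-Wintner theorem for $(Y_k)$ now give \eqref{CLT} and \eqref{LIL}.

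For the QSL, we use a classical least squares argument, see \cite{Duf,LR}. Summing the increments of $M_k^2/k$ leads to
$$
Q_n:=\sum_{k=2}^n\frac{M_{k-1}^2}{k(k-1)}=\sum_{k=1}^n\frac{\veps_k^2}k+2\sum_{k=2}^n\frac{M_{k-1}}k\,\veps_k-\frac{M_n^2}n.
$$
By the strong laws for independent variables and for martingales, the Ces\`aro means of $Y_k^2$ and $d_k^2$ converge a.s. to $\tau^2$ and $0$. Those of $\veps_k^2$ thus converge to $\tau^2$, and the first sum on the right is $(\tau^2+o(1))\log n$. The second sum is a martingale with predictable quadratic variation $O(Q_n)$, so that it is $o(Q_n)+O(1)$ a.s. The last term is $O(\log\log n)$ by the LIL. Therefore $Q_n/\log n\to\tau^2$ a.s., and \eqref{QSL} follows from \eqref{DECOMP} and the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C-SQ}]
Let $F$ be the distribution function of $X$. The excess risk $\cE$ of the original problem and the excess risk $\cE^\varphi$ of the transformed problem are given, for $\theta\in\dR$, by
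$$
\cE(\theta)=\frac1{1-\alpha}\int_{\theta_\alpha}^\theta\bigl(F(t)-\alpha\bigr)\,dt,\qquad
\cE^\varphi(\varphi(\theta))=\int_{\theta_\alpha}^\theta\bigl(F(t)-\alpha\bigr)\varphi'(t)\,dt.
$$
The transformed problem satisfies $(\cA_4)$, and its unique minimizer $\varphi(\theta_\alpha)$ is an interior point of $[-1/2,1/2]$. By Theorem \ref{T-RM}, we have $\theta_n\to\theta_\alpha$ and $\sqrt n\,\cE^\varphi(\varphi(\theta_n))\to0$ a.s. Since $\varphi'$ is bounded below near $\theta_\alpha$, it follows that $\sqrt n\,\cE(\theta_n)\to0$ a.s.

The loss $\ell_\alpha$ satisfies $(\cA_1)$ on the closed interval of length $1-\alpha$ centered at $\theta_\alpha$, and $\rho(\theta,\theta_\alpha)\leq|\theta-\theta_\alpha|/(1-\alpha)$. Replace $\theta_n$ by $\theta_\alpha$ whenever it lies outside this interval. Theorem \ref{T-VAL} applies to the modified sequence. Almost surely, only finitely many terms of the sum $n\wt\vartheta_n$ are changed, which does not affect \eqref{QSL}, \eqref{LIL} or \eqref{CLT}.
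\end{proof}

\end{document}
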